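# How does one pinned charge fix the index distribution of a Gaussian random matrix?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal N_+$ be the number of positive eigenvalues in the $N\times N$ Gaussian ensemble with fixed Dyson index $\beta>0$. Majumdar, Nadal, Scardicchio and Vivo found that $\mathcal N_+=k$ has probability $\exp[-\beta N^2\Phi(c)+o(N^2)]$ when $k/N\to c\in[0,1]$, and they computed $\Phi$. We give a short, self-contained proof of this law, of their formula for $\Phi$, and of its logarithmic singularity at $c=1/2$. In the ground state of $N$ charges with prescribed signs, at most one charge touches the origin, and all the others are in equilibrium. This yields an exact equation for the resolvent, from which the limiting density is read off. No functional integral, singular integral equation or ansatz for the support is needed. A separate argument, streamlining one of Bao and Su, gives the Gaussian limit of the typical fluctuations and the variance $\Delta(N)\sim\log N/\beta\pi^2$.

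## I. INTRODUCTION

The signs of the eigenvalues of a Hessian decide in how many directions a stationary point is stable. For a random landscape, the simplest model takes the Hessian to be a Gaussian matrix, and one asks for the law of its index $\mathcal N_+$, the number of positive eigenvalues [1]. The eigenvalues of the Gaussian ensembles have the joint density [2]

$$
\mathcal P(\lambda_1,\dots,\lambda_N)\propto e^{-\frac\beta2\sum_i\lambda_i^2}\prod_{i<j}|\lambda_i-\lambda_j|^\beta, \tag{1}
$$

with $\beta=1,2,4$ for real, complex and quaternion entries. We allow any fixed $\beta>0$, and write $\mathcal P(k,N)$ for the probability that $\mathcal N_+=k$. Reflection of the spectrum gives $\mathcal P(k,N)=\mathcal P(N-k,N)$.

For $\beta=1$, Cavagna, Garrahan and Giardina [1] predicted Gaussian fluctuations of size $\sqrt{\log N}$ around $N/2$. At the other extreme, Dean and Majumdar [3] found that all eigenvalues are positive with probability $\exp[-\beta N^2(\log 3)/4+o(N^2)]$. The whole range in between was obtained by Majumdar, Nadal, Scardicchio and Vivo [4, 5], and their result is the subject of this paper.

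To state it, let $[y]_+=\max(y,0)$ and define

$$
Q_t(x)=x^2-2-\frac tx,\qquad f_t(x)=\frac1\pi\sqrt{[-Q_t(x)]_+},\qquad t_*=\sqrt{32/27}. \tag{2}
$$

For $|t|\le t_*$, let $L=L(t)$ be the largest root of $x^3-2x-t$, and put

$$
u(t)=\frac{L^2}{2}-\log L+\int_L^\infty\Big(x-\frac1x-\sqrt{Q_t(x)}\Big)dx. \tag{3}
$$

We prove that, for every $\beta>0$, every $c\in[0,1]$ and all integers $0\le k=k_N\le N$ with $k/N\to c$,

$$
\lim_{N\to\infty}\frac{-\log\mathcal P(k,N)}{\beta N^2}=\Phi(c). \tag{4}
$$

Here $\Phi(1-c)=\Phi(c)$, and for $1/2\le c\le1$

$$
\Phi(c)=\tfrac12\big[c\,u(t)+(1-c)\,u(-t)-u(0)\big],\qquad \int_0^\infty f_t(x)\,dx=c. \tag{5}
$$

The second equation determines a unique $t\in[0,t_*]$. We check below that (5) is the formula of [5]. We also prove that

$$
\Phi(1)=\frac{\log3}{4},\qquad \Phi\big(\tfrac12+\delta\big)\sim\frac{\pi^2\delta^2}{2\log(1/|\delta|)}\quad(\delta\to0). \tag{6}
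$$

Finally, for $c\ge1/2$ and conditionally on $\mathcal N_+=k$, the empirical distribution of the $\lambda_i/\sqrt N$ converges weakly to $f_t(x)dx$, in probability.

The derivation in [5] passes formally from (1) to a functional integral, whose saddle point solves a singular integral equation on two unknown intervals. That equation is solved once by a guess for the resolvent, and once by applying Tricomi's formula twice. The closest earlier work to ours is that of Pérez Castillo [6], who shortened this step by deriving a quadratic equation for the resolvent. His derivation is also formal: its free constant arises as a multiple of the density at the wall, where that density diverges.

These calculations can be justified with more theory. One can use the large deviation principle of Ben Arous and Guionnet [7], as Adhikari and Majumder [8] do to get a variational rate function for counts in bounded sets. One must then show, by potential theory [9], that the proposed density minimizes the constrained energy.

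Our proof needs none of these steps, because it never solves a variational problem over densities. We minimize the energy of the $N$ charges themselves. Two charges cannot coincide, so at most one is held by the wall at the origin. The wall therefore adds a single term $t/z$ to the resolvent equation, exactly and at finite $N$. The limit is automatically a probability density, and its support is an output. Two elementary inequalities then give (4). The form (5) also replaces the five-term expansion of [5] near $c=1/2$ by a first-order Taylor expansion of $u$.

The tools are classical. Equations for equilibrium charges go back to Stieltjes [10]. Their large $N$ limit was used to find equilibrium densities by Deift, Kriecherbauer and McLaughlin [11], and in the presence of fixed charges by Martínez-Finkelshtein with Saff and with Rakhmanov [12]. Truncating the logarithm is standard for Fekete points [9], and we use Jensen's inequality as Johansson does [13]. The reduction of the energy to two values of a potential follows [5]. Our contribution is to combine these tools with the pinned charge into a direct proof.

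Section II contains the entire proof of (4)–(6). After fixing notation in II.A, we find the ground state in II.B, estimate the probability in II.C, evaluate $\Phi$ in II.D and expand it in II.E. Section III, which is independent of Section II, treats the typical fluctuations. Section IV concludes.

## II. THE LARGE DEVIATIONS OF THE INDEX

### A. Setting and notation

By reflection we may assume that $k/N\to c\in[1/2,1]$. In the variables $x_i=\lambda_i/\sqrt N$, the density (1) is proportional to $e^{-\beta N^2E(x)}$, where

$$
E(x)=\frac{|x|^2}{2N}-\frac1{N^2}\sum_{i<j}\log|x_i-x_j|=\frac1{2N^2}\Big[\sum_{i\ne j}K(x_i,x_j)+|x|^2\Big]. \tag{7}
$$

Here $|x|^2=\sum_ix_i^2$ and $K(x,y)=\frac12(x^2+y^2)-\log|x-y|$. We have $K\ge0$, because $d^2/4\ge\log d$ for all $d>0$.

Up to ordering and a null set, the event $\mathcal N_+=k$ is the convex set

$$
C_k=\{x_1>\dots>x_N,\ \ x_k\ge0\ge x_{k+1}\},
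$$

where a condition on $x_0$ or $x_{N+1}$ is omitted. Hence

$$
\mathcal P(k,N)=\frac{Z_k}{Z},\qquad Z_k=N!\int_{C_k}e^{-\beta N^2E(x)}dx,\qquad Z=\sum_{j=0}^NZ_j. \tag{8}
$$

The mass $M(t)=\int_0^\infty f_t\,dx$ is continuous and nondecreasing in $t\in\mathbb R$, and it is strictly increasing where it is positive. Clearly $M(0)=1/2$. At $t=t_*$ the cubic $x^3-2x-t$ equals $(x-L)(x+L/2)^2$ with $L^2=8/3$, so

$$
M(t_*)=\frac1\pi\int_0^L\Big(x+\frac L2\Big)\sqrt{\frac{L-x}{x}}\,dx=\frac{3L^2}{8}=1.
$$

Thus $M(t)=c$ has exactly one real solution, and it lies in $[0,t_*]$.

For this $t$ the cubic has real roots $l_1\le l_2\le0<L$. The density $f_t$ vanishes outside $[l_1,l_2]\cup[0,L]$. Since $Q_t(-x)=Q_{-t}(x)$, we have $l_1=-L(-t)$.

### B. The ground state and its limiting density

By (7), $E\to\infty$ when $|x|\to\infty$ or two charges collide. So $E$ attains its minimum over $C_k$ at a point $\xi$ with distinct coordinates. Put

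$$
F_i=N\,\partial_iE(\xi)=\xi_i-\frac1N\sum_{j\ne i}\frac1{\xi_i-\xi_j}.
$$

A charge with $\xi_i\ne0$ can move slightly in either direction without leaving $C_k$. Therefore

$$
\xi_iF_i=0\qquad\text{for every } i. \tag{9}
$$

This is the only way in which the constraint enters the equations.

Summing (9) gives $|\xi|^2=(N-1)/2$. The measures $\mu_N=N^{-1}\sum_i\delta_{\xi_i}$ are therefore tight, and the numbers

$$
t_N=\frac2N\sum_iF_i=\frac2N\sum_i\xi_i
$$

satisfy $|t_N|\le\sqrt2$.

For $\operatorname{Im}z>0$ let $G_N(z)=N^{-1}\sum_i(z-\xi_i)^{-1}$. Partial fractions give

$$
G_N^2+\frac{G_N'}N=\frac2{N^2}\sum_i\frac1{z-\xi_i}\sum_{j\ne i}\frac1{\xi_i-\xi_j}=\frac2N\sum_i\frac{\xi_i-F_i}{z-\xi_i}.
$$

By (9), $F_i/(z-\xi_i)=F_i/z$. The right side is thus $2zG_N-2-t_N/z$, and we obtain the exact identity

$$
\big(z-G_N(z)\big)^2=Q_{t_N}(z)-\frac{G_N'(z)}{N}. \tag{10}
$$

Take any subsequence along which $t_N\to t$ and $\mu_N$ converges weakly to a probability measure $\mu$. Put $G(z)=\int(z-y)^{-1}d\mu(y)$ and $w(z)=z-G(z)$. Since $|G_N'|\le(\operatorname{Im}z)^{-2}$, equation (10) becomes

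$$
w(z)^2=Q_t(z),\qquad \operatorname{Im}w(z)>0.
$$

For real $x\neq0$ and $\eta\downarrow0$, it follows that

$$
\operatorname{Im}w(x+i\eta)\to\pi f_t(x),\qquad |\operatorname{Re}w(x+i\eta)|\to\sqrt{[Q_t(x)]_+}. \tag{11}
$$

For $\eta\le1$ we have $|w(x+i\eta)|\le|x|+3+|t/x|^{1/2}$. This bound is locally integrable, so the convergence in (11) is dominated.

On the other hand, $\pi^{-1}(\operatorname{Im}w(x+i\eta)-\eta)$ is the convolution of $\mu$ with the Poisson kernel, and tends weakly to $\mu$. Hence $\mu=f_t(x)dx$.

In particular $\mu$ has no atom at the origin, so $M(t)=\lim k/N=c$. This fixes $t$ independently of the subsequence. We have shown that

$$
\mu_N\to f_t(x)dx,\qquad\text{where } M(t)=c. \tag{12}
$$

### C. From the ground state to the probability

Let $I(t)=\frac12\iint K(x,y)f_t(x)f_t(y)\,dx\,dy$. We show that

$$
-\frac{\log Z_k}{\beta N^2}\to I(t)\qquad\text{and}\qquad E(\xi)\to I(t). \tag{13}
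$$

**Upper bound on $Z_k$.** The function $E(x)-|x|^2/2N$ is convex on $C_k$, and $\nabla E(\xi)\cdot(x-\xi)\ge0$ there by minimality. Therefore

$$
E(x)\ge E(\xi)+\frac{|x-\xi|^2}{2N}\quad(x\in C_k),\qquad Z_k\le N!\Big(\frac{2\pi}{\beta N}\Big)^{N/2}e^{-\beta N^2E(\xi)}. \tag{14}
$$

For $\Lambda>0$ the kernel $\min(K,\Lambda)$ is bounded and continuous, and (7) gives

$$
E(\xi)\ge\frac12\iint\min(K,\Lambda)\,d\mu_N\,d\mu_N-\frac{\Lambda}{2N}.
$$

Letting $N\to\infty$ by (12), and then $\Lambda\to\infty$, we get

$$
\liminf E(\xi)\ge I(t). \tag{15}
$$

**Lower bound on $Z_k$.** Write $f_t=c\,g_++(1-c)\,g_-$, with probability densities $g_\pm$ on the two half-lines. If $c=1$, take $g_-$ uniform on $[-1,0]$. Both densities have bounded support and are $O(|x|^{-1/2})$. The integrals $\int g_\pm\log g_\pm$ are therefore finite, and $K$ is integrable against any product of two of these densities.

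Draw $X_1,\dots,X_k$ from $g_+$ and $X_{k+1},\dots,X_N$ from $g_-$, independently, and call their joint density $\rho$. Exactly $k$ of these points are positive, so Jensen's inequality gives

$$
Z_k\ge\Big\langle\frac{e^{-\beta N^2E(X)}}{\rho(X)}\Big\rangle\ge\exp\Big[-\beta N^2\langle E(X)\rangle-\langle\log\rho(X)\rangle\Big]. \tag{16}
$$

Here $\langle\log\rho(X)\rangle=O(N)$. The proportions of pairs with two, one and no positive members tend to $c^2$, $2c(1-c)$ and $(1-c)^2$. Hence $\langle E(X)\rangle\to I(t)$ by (7). Together, (14)–(16) prove (13).

**Normalization.** Choose $j=j_N$ so that $C_j$ has the lowest ground state energy. That ground state minimizes $E$ over all of $\mathbb R^N$, so every $F_i$ vanishes and $t_N=0$. By the argument of II.B its empirical measure tends to $f_0$, and (15) holds for it with $t=0$.

Summing (14) over the $N+1$ sets now gives $Z\le e^{-\beta N^2I(0)+o(N^2)}$. The opposite inequality follows from $Z\ge Z_{\lfloor N/2\rfloor}$ and (13). By (8), we have proved (4) with

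$$
\Phi(c)=I(t)-I(0). \tag{17}
$$

The conditional density comes from the same bounds. Fix $\epsilon>0$ and integrate the first inequality of (14) over $|x-\xi|^2\ge\epsilon N$. By (13), this event has conditional probability at most $e^{-\beta\epsilon N^2/4+o(N^2)}$. So the ordered eigenvalues are close to $\xi$ in mean square, and their empirical distribution has the limit (12).

### D. Evaluation of $\Phi(c)$

Introduce the potential $U(x)=x^2/2-\int\log|x-y|\,f_t(y)\,dy$, so that

$$
I(t)=\frac12\int Uf_t\,dx+\frac14\int x^2f_t\,dx.
$$

Expand $G^2-2zG+2+t/z=0$ at infinity. The coefficient of $z^{-2}$ gives $\int x^2f_t\,dx=1/2$.

If $|x-y|$ is replaced by $|x+i\eta-y|$ in $U$, the resulting function has derivative $\operatorname{Re}w(x+i\eta)$ and tends to $U$ as $\eta\downarrow0$. By (11) and dominated convergence, $U$ is constant on $[0,L]$ and on $[l_1,l_2]$.

For $x>L$, the derivative $U'=x-G(x)$ is continuous, has square $Q_t(x)>0$, and is positive for large $x$. So $U'=\sqrt{Q_t}$ there. Since $U(x)-x^2/2+\log x\to0$ at infinity, integration gives $U(L)=u(t)$. The reflection $x\to-x$ gives $U(l_1)=u(-t)$ in the same way. Thus

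$$
I(t)=\tfrac12\big[c\,u(t)+(1-c)\,u(-t)\big]+\tfrac18,
$$

and (17) is (5).

Two values of $u$ are elementary. Definition (3) can be rewritten as

$$
u(t)=\lim_{R\to\infty}\Big[\frac{R^2}2-\log R-\int_{L}^R\sqrt{Q_t}\,dx\Big]. \tag{18}
$$

Substitute $x=\sqrt2\cosh s$ when $t=0$, and $x=L\cosh^2s$ when $t=t_*$. The integral is $R^2/2-1/2-\log(\kappa R)+o(1)$, with $\kappa=\sqrt2$ and $\kappa=4/L=\sqrt6$ respectively. Hence

$$
u(0)=\frac{1+\log2}{2},\qquad u(t_*)=\frac{1+\log6}{2},\qquad \Phi(1)=\frac{\log3}{4}.
$$

To recover the notation of [5], set $a=L(t)/L(-t)$. The roots of the cubic are then $L$, $-L/a$ and $-(1-1/a)L$, and its coefficients give

$$
L^2=\frac{2a^2}{a^2-a+1},\qquad t=L^3\,\frac{a-1}{a^2}.
$$

With these values, $f_t$ and the condition $M(t)=c$ are Eqs. (32)–(34) of [5]. Inserting (3) and the value of $u(0)$ into (5) gives

$$
\begin{aligned}
\Phi(c)={}&\frac{L^2-1-\log(2L^2)}4+\frac{1-c}2\log a-\frac{(1-c)(a^2-1)}{4a^2}L^2\\
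&+\frac c2\int_L^\infty W_1\,dx+\frac{1-c}2\int_{L/a}^\infty W_2\,dx,
\end{aligned}
$$

where $W_{1,2}(x)=x-1/x-\sqrt{Q_{\pm t}(x)}$. This is the rate function of [5, Sec. II.D].

### E. Behavior of $\Phi(c)$ near $c=1/2$

Let $c=1/2+\delta$ with $\delta\downarrow0$, so that $t\downarrow0$. For small $|t|$, (18) and Fubini's theorem give

$$
u(t)-u(0)=\int_1^\infty\Big(\sqrt{[Q_0]_+}-\sqrt{[Q_t]_+}\Big)dx=\int_0^tds\int_{L(s)}^\infty\frac{dx}{2x\sqrt{Q_s(x)}}.
$$

The substitution $x=Ly$ turns this into

$$
u'(t)=\frac1{2L}\int_1^\infty\frac{dy}{\sqrt{y(y-1)(y^2+y+t/L^3)}}.
$$

So $u$ is smooth near $0$, with $u'(0)=\pi/(4\sqrt2)$. Taylor's formula in (5) yields

$$
\Phi\big(\tfrac12+\delta\big)=\frac{\pi}{4\sqrt2}\,\delta\,t+O(t^2). \tag{19}
$$

The logarithm comes from the relation between $\delta$ and $t$, which is

$$
\pi\delta=\int_0^\infty\Big(\sqrt{[2-x^2+t/x]_+}-\sqrt{[2-x^2]_+}\Big)dx.
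$$

We split this integral into three parts.

- On $(0,t)$ the integrand is at most $\sqrt{t/x}$, which contributes at most $2t$.
- On $(1,\infty)$ we use $t/x\le t$. The contribution is at most $\pi t/4$, the difference in area of two quarter discs.
- On $(t,1)$ the integrand is $t/(2\sqrt2\,x)+O(t+t^2/x^2)$.

Therefore

$$
\delta=\frac{t\log(1/t)}{2\sqrt2\,\pi}+O(t),\qquad\text{so}\qquad t\sim\frac{2\sqrt2\,\pi\,\delta}{\log(1/\delta)}.
$$

In particular $t^2=o(\delta t)$, and (19) gives the expansion in (6). This completes the proof of (4)–(6).

## III. THE VARIANCE OF THE INDEX

In [5] the typical fluctuations are inferred by putting $\delta=(\mathcal N_+-N/2)/N$ in (6). The error allowed in (4) is too large to justify this, so a separate argument is needed. We show that, for every fixed $\beta>0$,

$$
\Delta(N)=\Big\langle\Big(\mathcal N_+-\frac N2\Big)^2\Big\rangle=\frac{\log N}{\beta\pi^2}+O\big(\sqrt{\log N}\big),\qquad \frac{\mathcal N_+-N/2}{\sqrt{\Delta(N)}}\Rightarrow\mathsf N(0,1). \tag{20}
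$$

The limit law is due to Bao and Su [14], who used the phase method of Valkó and Virág [15]. What follows is a short, direct version of their argument.

Take independent variables $p_j\sim\mathsf N(0,2)$ and $q_j>0$ with $q_j^2\sim\chi^2_{\beta j}$. Dumitriu and Edelman [16] proved that the symmetric tridiagonal matrix with diagonal $p_1,\dots,p_N$ and off-diagonal $q_1,\dots,q_{N-1}$ has eigenvalues $\sqrt{2\beta}\,\lambda_i$, with $(\lambda_i)$ distributed as in (1). Its pivots

$$
d_1=p_1,\qquad d_{j+1}=p_{j+1}-q_j^2/d_j
$$

are almost surely nonzero. By Sylvester's law of inertia, $\mathcal N_+$ is the number of positive pivots among $d_1,\dots,d_N$.

Writing $d_j=\sqrt{\beta j}\tan\theta_j$, we have

$$
\tan\theta_{j+1}=\alpha_j+e^{\gamma_j}\tan\Big(\theta_j+\frac\pi2\Big),\qquad \alpha_j=\frac{p_{j+1}}{\sqrt{\beta(j+1)}},\qquad e^{\gamma_j}=\frac{q_j^2}{\beta\sqrt{j(j+1)}}.
$$

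We fix the angles as follows, with $|\theta_1|<\pi/2$. Start from $\varphi=\theta_j+\pi/2$. Follow the vector field $A=\sin\varphi\cos\varphi$ for time $\gamma_j$, which multiplies the tangent by $e^{\gamma_j}$. Then follow $B=\cos^2\varphi$ for time $\alpha_j$, which adds $\alpha_j$ to the tangent. The endpoint is $\theta_{j+1}$.

Neither flow crosses a pole of the tangent, and the quarter turn crosses one exactly when $d_j>0$. Hence

$$
|\theta_{N+1}-\pi\mathcal N_+|<\pi/2. \tag{21}
$$

The increment $\varepsilon_j=\theta_{j+1}-\theta_j-\pi/2$ satisfies $|\varepsilon_j|\le|\alpha_j|+|\gamma_j|$. Taylor's formula gives, uniformly in $\theta_j$,

$$
\varepsilon_j=\gamma_jA+\alpha_jB+\tfrac12\gamma_j^2AA'+\tfrac12\alpha_j^2BB'+\alpha_j\gamma_jAB'+O(|\alpha_j|^3+|\gamma_j|^3),
$$

with $A$, $B$ and their derivatives evaluated at $\theta_j+\pi/2$.

The variables $\alpha_j$ and $\gamma_j$ are independent of each other and of the past, and $\langle\alpha_j\rangle=0$. The cumulants of $\log(\chi^2_n/2)$ are $\psi(n/2),\psi'(n/2),\dots$, where $\psi$ is the digamma function. So, up to errors $O(j^{-2})$,

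$$
\langle\gamma_j\rangle=-\frac{1/\beta+1/2}{j},\qquad \langle\alpha_j^2\rangle=\langle\gamma_j^2\rangle=\frac2{\beta j},
$$

and both fourth moments are $O(j^{-2})$. Now use $A^2+B^2=B$ and $AA'+BB'=-A$. Conditionally on the past, $\varepsilon_j$ has

$$
\text{mean }\Big(\frac1\beta+\frac14\Big)\frac{\sin2\theta_j}{j}+O(j^{-3/2}),\qquad \text{variance }\frac{1-\cos2\theta_j}{\beta j}+O(j^{-3/2}). \tag{22}
$$

The oscillating terms cancel in pairs. Indeed $|e^{2i\theta_j}+e^{2i\theta_{j+1}}|\le2|\varepsilon_j|$, which has $L^2$ norm $O(j^{-1/2})$. The sums $\sum_{j\le N}e^{2i\theta_j}/j$ are therefore bounded in $L^2$.

Let $Y_N$ be the martingale obtained by summing the conditionally centered $\varepsilon_j$ over $j\le N$, and let $V_N$ be the sum of their conditional variances. By (21) and (22), both

$$
\pi\Big(\mathcal N_+-\frac N2\Big)-Y_N\qquad\text{and}\qquad V_N-\frac{\log N}\beta
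$$

are bounded in $L^2$. Since $\langle Y_N^2\rangle=\langle V_N\rangle$, the first part of (20) follows.

The martingale central limit theorem [17] states that $Y_N/\langle Y_N^2\rangle^{1/2}\Rightarrow\mathsf N(0,1)$ provided that $V_N/\langle Y_N^2\rangle\to1$ in probability and the fourth moments of the increments sum to $o(\langle Y_N^2\rangle^2)$. The first condition has just been shown, and the second holds because those moments are $O(j^{-2})$. This proves the second part of (20).

## IV. CONCLUSIONS

For every fixed $\beta>0$ and every $c\in[0,1]$, we have proved the large deviation law of [5] for the index, with its explicit rate function and its logarithmic singularity at $c=1/2$. The main step is the identity $\xi_iF_i=0$ for the ground state of finitely many charges. It gives the two-interval density through one resolvent computation, and convexity and Jensen's inequality turn that density into a probability. The rate function does not depend on $\beta$ because the ground state does not.

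We have also proved the Gaussian limit of the typical fluctuations and the leading term of the variance. We have not treated the further results of [5] on the $O(1)$ correction to the variance or on the probability of a spectral gap.
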